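\documentclass[aps,prx,reprint,nofootinbib,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\w}{\bm{\omega}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\!\top}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Role Differentiation as Spin-Glass Order:\\ The Thick Phase of Large Random Schema Repertoires}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The collective information engine of Puelma Touzel predicts that agents playing many anti-coordination games acquire one role dimension for each eigenvalue of the social loop gain above one. That count comes from linearizing about the role-free state. We solve the equilibrium beyond ignition for a fixed repertoire of $M$ independent isotropic Gaussian schemas in $d$ identity dimensions, in the limit $d\to\infty$, $M/d\to\infty$. The population is infinite and uniformly matched, and identity noise vanishes. The solution holds at every fixed supercritical gain, for a class of policies that includes probit and logit. All $d$ modes are then linearly unstable. Yet the participation ratio of the identity covariance is $o(d)$ when $M\ll d^3$, whereas it is asymptotic to $d$ when $M\gg d^3$. In the first regime, agents occupy near-ground states of a spherical spin glass generated by their own encounters. Averaging over partners always makes this glass solvable, and we obtain an explicit formula for the distribution of role variance over the gain spectrum. The leading fraction $x$ of the modes carries a share proportional to $x^{1/6}$ as $x\to0$. For the probit policy, the leading $1\%$ carries more than $93\%$ at every supercritical gain. In both regimes, status is asymptotically Gaussian in almost every context, so the population coordinates without splitting into leaders and followers.
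\end{abstract}

\maketitle

\section*{Introduction}

\noindent Along how many independent lines does a society divide its members? Blau made that question central to the description of social structure \cite{blau}, and Sewell tied structure to schemas that carry over from one setting to another \cite{sewell}. The question now also concerns populations of AI agents, whose collective capability may grow through a division of labor that nobody assigned \cite{tomasev}.

Puelma Touzel recently gave it a quantitative form \cite{pt}. In that model each agent carries an identity vector, compares it with a partner's along the schema of the current game, and writes the resulting action back into its identity. This is a many-context relative of the winner--loser models of hierarchy \cite{bonabeau}. The role-free state loses stability, or \emph{ignites}, when an eigenvalue of a loop gain matrix exceeds one. Reference~\cite{pt} takes the number of such eigenvalues as the number of role dimensions in the ensuing \emph{thick phase}. It builds a classification of cascades and a monitoring protocol on that count, and leaves the verification of the thick phase to simulation.

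The difficulty is that only the first mode ignites from the role-free state. When schemas overlap, differentiation along one direction changes the status differences in every game, and hence the feedback on every other direction. Related competition is known to reduce dimension in anisotropic interaction energies \cite{carrillo,frank} and in quartic models of representation learning \cite{ziyin}. In vector spin glasses it condenses the ground state onto a vanishing fraction of the available components \cite{hastings,aspelmeier,sdp}. These analyses rely on a nonrandom kernel or on an energy that depends only on a Gram matrix. A random repertoire offers neither: the unknown is a whole distribution of identities, and the interaction is both nonlinear and disordered.

We solve this problem for the random repertoire, class~(iv) of Ref.~\cite{pt}, with Gaussian schemas, large aspect ratio $M/d$, uniform matching and vanishing identity noise. The results are organized as follows:
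\begin{itemize}
\item[I.] the encounter model with the average over partners retained, whose equilibria solve a convex problem;
\item[II.] its solution for $d\ll M\ll d^3$ at any fixed supercritical gain, including the distribution of role variance over the gain spectrum;
\item[III.] the functional form of that distribution, whose edge exponent is the same for all admitted policies and forces a participation ratio $o(d)$; and
\item[IV.] the recovery of all $d$ dimensions for $M\gg d^3$.
\end{itemize}

The spin-glass tools are established ones: Guerra's interpolation \cite{guerra,ass,panchenko}, the solvability criterion of Chen and Sen \cite{chensen}, Subag's construction of ground states \cite{subag}, and Lindeberg replacement \cite{chatterjee}. Landscapes like the one a single agent faces here also arise in projection pursuit \cite{mz}. Our contributions are the reduction of the interacting population to one such landscape, the proof that partner averaging always meets the solvability criterion, the variance profile, and the threshold $M\asymp d^3$.

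\section{The engine with partners retained}\label{sec:model}

\subsection{Agents, contexts, and policy}

\noindent An agent has identity $\w\in\mathbb R^d$ and status $\g_m\cdot\w$ in context $m$. Its expected action at status difference $x$ is $\bar a(x)$, an odd function with values in $[-1,1]$. With frequent encounters, uniform play frequencies and uniform matching in an infinite population of law $p$, the dynamics of Ref.~\cite{pt} reads
\begin{equation}\label{eq:dyn}
\begin{split}
\dot\w={}&-\gamma\w(1+b|\w|^2)+\sigma_\omega\bm\eta\\
&+\frac\beta M\sum_m\g_m\int\bar a\bigl(\g_m\cdot(\w-\w')\bigr)\,p(d\w').
\end{split}
\end{equation}
Reference~\cite{pt} goes on to replace the partner by the population mean. That step requires a status spread small against the read noise, so we do not take it.

The schemas $\g_m$ are independent $N(0,I_d)$ vectors, held fixed. Their scale is absorbed into the units of $\w$, which leaves a coefficient $b\ge0$ on the cubic term. The loop gain matrix is $\Lambda\Sigma$, where
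\begin{equation}\label{eq:gain}
\Lambda=\frac{\beta\bar a'(0)}\gamma,\qquad
\Sigma=\frac1M\sum_m\g_m\g_m\T=I+\eps A,
\end{equation}
and $\eps=\sqrt{d/M}$. The \emph{gain modes} are the eigenvectors of $A$. As $d\to\infty$ and $\eps\to0$, the eigenvalue distribution of $A$ converges in probability to the semicircle law $\rho$ on $[-2,2]$ \cite{baiyin}, and $\|A\|\to2$ \cite{davidson}. At fixed $\Lambda>1$, linear theory therefore counts $d$ role dimensions.

Define $\psi$ by $\psi'=\bar a/\bar a'(0)$ and $\psi(0)=0$. We assume:
\begin{quote}
(P) The function $\psi''$ is continuous, nonnegative and integrable, and its Fourier transform is strictly positive.
\end{quote}
The probit policy of Ref.~\cite{pt} has $\psi''(x)=e^{-x^2/2}$ in units of the read noise, and the logit policy has $\psi''(x)=\operatorname{sech}^2x$. Both satisfy (P). Under (P), $\psi$ is Lipschitz and
\begin{equation}\label{eq:psi}
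\psi(x)=\int\frac{1-\cos\theta x}{\theta^2}\,\varpi(\theta)\,d\theta
\end{equation}
for a positive probability density $\varpi$.

\subsection{Equilibrium}

\noindent Put $V(s)=(s/2+bs^2/4)/\Lambda$, and let $p_m$ be the law of $\g_m\cdot\w$ under $p$. The drift in Eq.~\eqref{eq:dyn} descends the energy
\begin{equation}\label{eq:energy}
\En(p)=\int V(|\w|^2)\,dp-\frac1{2M}\sum_m\iint\psi(x-x')\,dp_m\,dp_m.
\end{equation}
By Eq.~\eqref{eq:psi}, a signed measure $\delta$ on $\mathbb R$ with zero mass and finite first moment satisfies
\begin{equation}\label{eq:norm}
\|\delta\|_\psi^2\equiv-\iint\psi(x-x')\,d\delta\,d\delta
=\int\frac{|\hat\delta(\theta)|^2}{\theta^2}\,\varpi\,d\theta\ge0.
\end{equation}
Hence $\En$ is convex. Identity noise adds an entropy term to it, and we work in the limit where that term vanishes. An \emph{equilibrium} is thus a minimizer of $\En$ over probability measures. One exists because $\En$ is coercive and lower semicontinuous.

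In equilibrium, every identity in the support of $p$ minimizes $V(|\w|^2)-M^{-1}\sum_m(\psi*p_m)(\g_m\cdot\w)$. Comparison with $\w=0$ gives
\[
|\w|\le2\Lambda\|\psi'\|_\infty\|\Sigma\|^{1/2}.
\]
With high probability, all equilibria therefore lie in a ball of fixed radius $R$, which we may enlarge as needed.

The order parameter is $\C=\int\w\w\T dp$. We measure the number of role dimensions by its participation ratio,
\begin{equation}
D=(\tr\C)^2/\tr\C^2\in[1,d].
\end{equation}

\section{The thick phase and its role profile}\label{sec:thick}

\noindent We first state the solution and then derive it. Let $Z$ and $Z_s$ be standard Gaussians with correlation $s$, and set
\[
k(s)=\E\psi(\sqrt sZ),\qquad w(s)=2k'(s)=\E\psi''(\sqrt sZ).
\]
Since $w(s)=\int e^{-s\theta^2/2}\varpi\,d\theta$ decreases strictly from $1$ to $0$, each $\Lambda>1$ determines a unique $r>0$ through
\begin{equation}\label{eq:r}
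1+br=\Lambda\,w(2r).
\end{equation}
Let $\nu_r=N(0,r)$, and let $h=\psi*\nu_r$ be the interaction averaged over a Gaussian partner. Define $t$ and $z$ on $[0,1]$ by
\begin{equation}\label{eq:t}
1+t(s)=\frac1{z(s)^2}=\frac{\E\bigl[h''(\sqrt rZ)\,h''(\sqrt rZ_s)\bigr]}{w(2r)^2}.
\end{equation}
The \emph{role profile} is
\begin{equation}\label{eq:v}
v(\lambda)=\int_0^1\frac{1-z(s)^2}{\bigl(1-\lambda z(s)+z(s)^2\bigr)^2}\,ds,\qquad\lambda<2.
\end{equation}
For the probit policy $w(s)=(1+s)^{-1/2}$, and a Gaussian integral gives
\begin{equation}\label{eq:probit}
z(s)=(1-\kappa^2s^2)^{1/4},\qquad\kappa=\frac r{1+2r}<\frac12.
\end{equation}
Without the cubic term, $\kappa=\frac12(1-\Lambda^{-2})$.

\begin{theorem}\label{thm}
Fix a policy satisfying \textup{(P)}, $b\ge0$ and $\Lambda>1$. Let the schemas be independent $N(0,I_d)$ vectors, with $d\to\infty$ and $M/d\to\infty$. The following limits hold in probability, uniformly over equilibria $p$.

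\textup{(a)} $\tr\C\to r$, $D\to\infty$, and
\begin{equation}\label{eq:crowd}
\Rc(p)\equiv\frac1M\sum_m\|p_m-\nu_r\|_\psi^2\to0.
\end{equation}

\textup{(b)} If $M/d^3\to0$, then $D/d\to0$, and for every continuous function $\phi$,
\begin{equation}\label{eq:main}
\int\Bigl|\,\w\T\phi(A)\,\w-r\!\int\!\phi\,v\,d\rho\,\Bigr|\,p(d\w)\to0.
\end{equation}

\textup{(c)} If $M/d^3\to\infty$, then $D/d\to1$, and $\tr\bigl(\C\phi(A)\bigr)\to r\int\phi\,d\rho$ for every continuous $\phi$.
\end{theorem}

In regime (b), a band of gain modes thus carries the share $\int_{\rm band}v\,d\rho$ of the role variance. Equation~\eqref{eq:main} says that this holds for almost every individual identity, as well as for the population. This section proves Eq.~\eqref{eq:main}. Section~\ref{sec:form} deduces $D/d\to0$, and Sec.~\ref{sec:many} proves (a) and (c).

Constants below may depend on the policy, $b$ and $\Lambda$. We write $L=\sqrt{\ln(1/\eps)}$ and use $O_P$ for bounds in probability. Passing to subsequences along which the limits for $A$ hold almost surely, we may condition on $\Sigma$ throughout this section. We then treat $A$ as a deterministic sequence with limiting law $\rho$ and $\|A\|\to2$.

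\subsection{Landscape and crowding}

\noindent Expanding the squares in $\Rc$ gives the exact identity
\begin{equation}\label{eq:split}
\En(p)=\En_0+\int U\,dp+\tfrac12\Rc(p),
\end{equation}
where $\En_0=V(r)-\frac12k(2r)$ and
\begin{align*}
U(\w)&=u(|\w|^2)-\Bigl[\frac1M\sum_mh(\g_m\cdot\w)-k(r+|\w|^2)\Bigr],\\
u(s)&=V(s)-V(r)-k(r+s)+k(2r).
\end{align*}
The \emph{landscape} $U$ acts on each agent separately. All remaining interaction is in the nonnegative \emph{crowding} term $\Rc$. Equation~\eqref{eq:r} gives $u(r)=u'(r)=0$, and $u''>0$. Therefore
\begin{equation}\label{eq:radial}
u(|\w|^2)\asymp(|\w|-\sqrt r)^2\qquad(|\w|\le R).
\end{equation}
The bracket in $U$ has mean zero over the repertoire. The mean landscape thus confines identities to a sphere, and the fluctuation decides where on it they sit.

\subsection{The landscape is a spin glass}

\paragraph{Separating the gain spectrum.} Put $h_2=rw(2r)$ and define $f$ by
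\[
h(\sqrt r\,x)=k(2r)+h_2\bigl[\tfrac12(x^2-1)+f(x)\bigr].
\]
Then $f$ is even, $f''$ is bounded, and $\E f(Z)=\E f''(Z)=0$. The covariance $\xi(s)=\E f(Z)f(Z_s)$ satisfies $\xi(0)=\xi'(0)=0$ and $\xi''=t$. By Hermite expansion, $\xi(s)=\sum_j\xi_js^j$ over even $j\ge4$, with $\xi_j\ge0$. Moreover $\xi_j=O(2^{-j})$, because $h''(\sqrt r\,\cdot)$ is the Ornstein--Uhlenbeck average, at correlation $2^{-1/2}$, of the bounded function $\psi''(\sqrt{2r}\,\cdot)$.

The matrix with rows $\g_m$ has polar decomposition $\sqrt M\,O\Sigma^{1/2}$, where the isometry $O$ is uniformly distributed and independent of $\Sigma$. Take a copy $\tilde\Sigma$ of $\Sigma$ independent of both, and set
\[
G=\sqrt M\,O\tilde\Sigma^{1/2},\qquad S=\tilde\Sigma^{-1/2}\Sigma^{1/2}.
\]
Then $G$ is a standard Gaussian matrix \emph{independent of $A$}, and its rows satisfy $\g_m\cdot\w=G_m\cdot S\w$. With high probability, $\|S-I\|=O(\eps)$ and $\|G\|\le2\sqrt M$. Writing $\bar f(a)=\E f(aZ)$, define
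\begin{equation}\label{eq:X}
\begin{split}
X(\tau)&=\frac1{\sqrt{Md}}\sum_m\bigl[f(G_m\cdot\tau)-\bar f(|\tau|)\bigr],\\
\Hc(\sigma)&=\tfrac12\sigma\T A\sigma+X(\sigma).
\end{split}
\end{equation}
To each $\w$ we attach a unit vector $\sigma$ with $S\w=|S\w|\,\sigma$.

\begin{lemma}\label{lem:land}
With high probability, for all $|\w|\le R$,
\[
\bigl|U(\w)-u(|\w|^2)+\eps h_2\Hc(\sigma)\bigr|\le\tfrac12u(|\w|^2)+O(\eps^2L^2).
\]
\end{lemma}

\begin{proof}
Put $\tau=S\w/\sqrt r$ and $a=|\w|/\sqrt r$. The bracket in $U$ equals
\[
h_2\Bigl[\frac\eps{2r}\,\w\T A\w+\eps X(\tau)+\bar f(|\tau|)-\bar f(a)\Bigr].
\]
Both $\tau$ and $\w/\sqrt r$ lie within $|a-1|+O(\eps)$ of $\sigma$, and $|\tau|=a+O(\eps)$. Also $\bar f'(1)=\E f''(Z)=0$, and $\bar f''$ is bounded. Appendix~\ref{app:uniform} shows that $|\nabla X|=O(L)$ on any fixed ball. The error is therefore $O\bigl(\eps L(|a-1|+\eps)\bigr)$. Equation~\eqref{eq:radial} and the arithmetic--geometric mean inequality finish the proof.
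\end{proof}

\paragraph{Gaussian replacement.} Let $Y$ be the centered Gaussian field on the unit ball with
\[
\E\,Y(\sigma)Y(\sigma')=\xi(\sigma\cdot\sigma')/d.
\]
This is a mixed spherical spin glass. A population needs many identities at once, so we compare $X$ with $Y$ on orthonormal frames $(\sigma^1,\dots,\sigma^K)$. For a symmetric matrix $B$, write
\[
\mathsf m_K(B,X)=\max_{\rm frames}\frac1K\sum_{i=1}^K\bigl[\tfrac12\sigma^i\cdot B\sigma^i+X(\sigma^i)\bigr].
\]

\begin{lemma}\label{lem:lind}
If $B$ is deterministic, $\|B\|=O(1)$ and $K\le\min(d,\eps^{-3/2})$, then $\mathsf m_K(B,X)-\E\,\mathsf m_K(B,Y)\to0$ in probability.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:lind}.

\subsection{Ground states}

\noindent The ground-state energy of a spherical spin glass is explicit when the inverse square root of the second derivative of its covariance is concave. This is the case of full replica-symmetry breaking \cite{chensen}. Once the term in $A$ is included, the function to be tested here is $z$. Partner averaging makes it concave for every admitted policy and every gain.

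\begin{lemma}\label{lem:concave}
Under \textup{(P)}, $t(1)\le\sqrt2-1$, and $z$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
The function $h''$ is nonnegative and positive definite, so $0\le h''\le h''(0)=w(r)$. The density of $N(0,r)$ is at most $\sqrt2$ times that of $N(0,2r)$, so $w(r)\le\sqrt2\,w(2r)$. Since $\E h''(\sqrt rZ)=w(2r)$, Eq.~\eqref{eq:t} gives $1+t(1)\le\sqrt2$.

The power series of $t$ has nonnegative coefficients and exponents $j\ge2$, for which $j^2\le2j(j-1)$. Cauchy--Schwarz then gives $t'^2\le2tt''$. Consequently
\[
4(1+t)^{5/2}z''=3t'^2-2(1+t)t''\le(4t-2)\,t''\le0.\qedhere
\]
\end{proof}

Set $E_*=\int_0^1ds/z(s)$. The next two lemmas, proved in Appendix~\ref{app:ground}, adapt Guerra's bound and Subag's construction to a deterministic quadratic term.

\begin{lemma}\label{lem:upper}
Let $\zeta\ge0$ be continuous and nondecreasing on $[0,1]$. If $\ell'=\zeta t$ and $\ell(0)>\lambda_{\max}(B)$, then
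\[
\E\,\mathsf m_1(B,Y)\le\frac12\int_0^1\Bigl[\ell(s)+\frac{t(s)}d\tr\bigl(\ell(s)-B\bigr)^{-1}\Bigr]ds.
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
If $K=o(d)$, then $\liminf\E\,\mathsf m_K(A,Y)\ge E_*$.
\end{lemma}

Choose $\ell=z+1/z$. Then $\ell'=-z't$, and $\zeta=-z'$ is admissible by Lemma~\ref{lem:concave} and $z'(0)=0$. For $s>0$, the Stieltjes transform of the semicircle and its derivative give
\begin{equation}\label{eq:stieltjes}
\int\frac{d\rho}{\ell-\lambda}=z,\qquad\int\frac{t\,d\rho}{(\ell-\lambda)^2}=1.
\end{equation}
In particular $\frac12(\ell+tz)=1/z$, so the upper and lower bounds meet. Equation~\eqref{eq:v} can be rewritten as
\begin{equation}\label{eq:v2}
v(\lambda)=\int_0^1\frac{t(s)\,ds}{(\ell(s)-\lambda)^2},
\end{equation}
which shows that $v\,d\rho$ is a probability measure.

\paragraph{Reading off the profile.} Let $\phi$ be bounded, continuous and zero on $[2-\eta_0,\infty)$ for some $\eta_0>0$. Put $\bar\phi=\int\phi v\,d\rho$ and $B=A+\alpha\phi(A)$. For small $|\alpha|$ we have $\lambda_{\max}(B)\le2+o(1)$, so Lemma~\ref{lem:upper} applies to $\ell+\eta$ for any $\eta>0$. Wherever $\phi(\lambda)\ne0$ we have $\ell-\lambda\ge\eta_0$. Hence, uniformly for $\lambda<2$,
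\[
\frac1{\ell+\eta-\lambda-\alpha\phi}\le\frac1{\ell-\lambda}+\frac{\alpha\phi}{(\ell-\lambda)^2}+O(\alpha^2).
\]
Let $d\to\infty$ and then $\eta\to0$. Lemma~\ref{lem:lind} yields
\[
\mathsf m_1(B,X)\le E_*+\tfrac\alpha2\bar\phi+O(\alpha^2)+o(1)
\]
with high probability. We use this for both signs of $\alpha$. For each small $\alpha>0$, with high probability \emph{every} unit vector obeys
\begin{equation}\label{eq:rigid}
\tfrac\alpha2\bigl|\sigma\T\phi(A)\sigma-\bar\phi\bigr|\le E_*-\Hc(\sigma)+O(\alpha^2)+o(1).
\end{equation}
Taking $\alpha=0$ gives $\max\Hc\le E_*+o(1)$. All near-ground states therefore share the profile $v$.

\subsection{The self-consistent population}

\noindent It remains to show that crowding does not push the population out of the near-ground states. Those states depend on the repertoire, so the estimate must be uniform over frames.

\begin{lemma}\label{lem:crowd}
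Let $K\le d$. With high probability, for every orthonormal $K$-frame, the uniform law $p^K$ on the identities $\sqrt r\,S^{-1}\sigma^i$ has $\Rc(p^K)=O(1/K+\eps^2L^2)$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:uniform}.

\begin{proof}[Proof of Eq.~\eqref{eq:main}]
The hypothesis $M/d^3\to0$ means $\eps d\to\infty$. We can therefore choose $K$ with
\begin{equation}\label{eq:K}
\eps K\to\infty,\qquad K/d\to0,\qquad K\le\eps^{-3/2}.
\end{equation}
By Lemmas~\ref{lem:lind} and~\ref{lem:lower}, with high probability some frame has average $\Hc$ at least $E_*-o(1)$. The corresponding identities have $u=O(\eps^2)$. Equation~\eqref{eq:split} and Lemmas~\ref{lem:land} and~\ref{lem:crowd} give
\[
\En(p^K)\le\En_0-\eps h_2E_*+o(\eps).
\]
For an equilibrium $p$, Eq.~\eqref{eq:split} and Lemma~\ref{lem:land} give
\[
\En(p)\ge\En_0+\tfrac12\!\int\!u\,dp+\tfrac12\Rc(p)-\eps h_2\!\int\!\Hc\,dp-o(\eps).
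\]
Since $\En(p)\le\En(p^K)$ and $\max\Hc\le E_*+o(1)$, it follows that
\begin{equation}\label{eq:ground}
\int\Hc\,dp\to E_*,\qquad\int u\,dp+\Rc(p)=o(\eps).
\end{equation}
Integrate Eq.~\eqref{eq:rigid} against $p$, divide by $\alpha$, and let $\alpha\to0$ after $d\to\infty$. This shows $\int|\sigma\T\phi(A)\sigma-\bar\phi|\,dp\to0$.

The same limit is trivial for constant $\phi$. Up to a constant, any continuous function is approximated uniformly on $[-3,2+o(1)]$ by functions of the kind just treated, so the limit holds for all continuous $\phi$. Finally, Eqs.~\eqref{eq:radial} and~\eqref{eq:ground} give $\int|\w-\sqrt r\,\sigma|\,dp\to0$, which lets us replace $\sqrt r\,\sigma$ by $\w$.
\end{proof}

\section{The functional form of the profile}\label{sec:form}

\noindent Let $F(x)$ be the limiting share of $\tr\C$ that lies in the leading $\lceil xd\rceil$ gain modes. By Eq.~\eqref{eq:main},
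\[
F(x)=\int_{\lambda_x}^2v\,d\rho,\qquad\text{where }\rho([\lambda_x,2])=x.
\]
For a general policy define $\kappa=-2rw'(2r)/w(2r)>0$. This agrees with Eq.~\eqref{eq:probit} in the probit case.

\begin{corollary}\label{cor}
In the setting of Theorem~\textup{\ref{thm}(b)}:

\textup{(i)} $F(x)\sim(12\pi x)^{1/6}/\kappa$ as $x\to0$.

\textup{(ii)} For the probit policy, $F(0.01)>0.93$ for all $\Lambda>1$ and $b\ge0$.

\textup{(iii)} For the probit policy, as $\Lambda\downarrow1$ we have $\kappa\sim(\Lambda-1)/(1+b)$, and for each $x>0$,
\[
F(\kappa^6x)\to\frac2\pi\int_0^1\Bigl[\arctan y_s-\frac{y_s}{1+y_s^2}\Bigr]ds,
\]
where $y_s=(96\pi x)^{1/3}/s^2$.
\end{corollary}

\begin{proof}
(i) Differentiating Eq.~\eqref{eq:t} twice and using $\E h''''(\sqrt rZ)=2w'(2r)$ gives $t''(0)=\kappa^2$. So $t\sim\kappa^2s^2/2$ and $\ell-2\sim\kappa^4s^4/16$ as $s\to0$. Substitute $s=2\Delta^{1/4}y/\kappa$ in Eq.~\eqref{eq:v2}. As $\Delta\to0$, dominated convergence gives
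\[
v(2-\Delta)\sim\frac4{\kappa\Delta^{5/4}}\int_0^\infty\!\frac{y^2\,dy}{(1+y^4)^2}=\frac{\pi\sqrt2}{4\kappa\Delta^{5/4}}.
\]
The density of $\rho$ at $2-\Delta$ is asymptotic to $\sqrt\Delta/\pi$. A window of depth $\Delta$ therefore has $x\sim2\Delta^{3/2}/3\pi$ and $F\sim\sqrt2\,\Delta^{1/4}/\kappa$. Eliminating $\Delta$ proves (i).

(ii) Here $\int_0^1t\,ds=\kappa^{-1}\arcsin\kappa-1<\pi/3-1$. Write $\lambda_x=2\cos\vartheta$, so that $\pi x=\vartheta-\sin\vartheta\cos\vartheta$. Using $\ell\ge2$ in Eq.~\eqref{eq:v2},
\[
1-F(x)\le\Bigl(\frac\pi3-1\Bigr)\frac{2\cot(\vartheta/2)-\pi+\vartheta}{2\pi}.
\]
At $\vartheta=0.36$ we have $x<0.01$, and the right side is below $0.062$.

(iii) Equation~\eqref{eq:r} gives the asymptotics of $\kappa$. Fix $s>0$ and substitute $2-\lambda=t^2y^2/4$. As $\kappa\to0$, the probability measure $t\,d\rho/(\ell-\lambda)^2$ converges to $4y^2dy/[\pi(1+y^2)^2]$. The boundary of the leading fraction $\kappa^6x$ converges to $y=y_s$. Integrating over $y$ and then $s$ proves (iii).
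\end{proof}

\paragraph{The participation ratio.} Apply Cauchy--Schwarz to $\C$ and the projector onto the leading $\lceil xd\rceil$ modes. This gives $D/d\le x/F(x)^2+o(1)$. By Corollary~\ref{cor}(i), $x/F(x)^2=O(x^{2/3})$. Letting $x\to0$ completes the proof of Theorem~\ref{thm}(b).

\paragraph{Comparison with the linear cascade.} In linear theory the random class ends in a burst, and every mode has ignited once $\Lambda-1$ exceeds a multiple of $\eps$. The equilibrium variance spreads far more slowly. For the probit policy, with $d$ and $M/d$ sent to infinity first, the fraction of modes needed to hold a given share of the variance starts as $(\Lambda-1)^6$. For a share of $93\%$ it stays below $1\%$ at all gains.

\section{How many contexts restore the cascade}\label{sec:many}

\noindent The landscape rewards the best identities by an amount of order $\eps$. Confining the population to $K$ orthogonal identities costs at most order $1/K$ in crowding, up to a smaller term. Concentration on a vanishing fraction of the dimensions is thus affordable when $1/d\ll\eps$, which is $M\ll d^3$. We now show that the population is isotropic in the opposite regime.

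\begin{proof}[Proof of Theorem~\ref{thm}(a,c)]
Both $\psi$ and $h$ are Lipschitz. By symmetrization and the contraction principle \cite{ledoux}, their averages over contexts differ from their means by $O_P(\eps)$, uniformly on the ball of radius $2R$. In particular $U=u+O_P(\eps)$ there.

Consider the uniform law on $\sqrt r\,e_1,\dots,\sqrt r\,e_d$, with $e_i$ the standard basis. Its status distribution in each context is the empirical law of $d$ independent draws from $\nu_r$, so its expected crowding is at most $r/d$ (Appendix~\ref{app:uniform}). Comparing an equilibrium with it in Eq.~\eqref{eq:split} gives
\begin{equation}\label{eq:coarse}
\int u\,dp+\Rc(p)=O_P(\eps+1/d).
\end{equation}
This proves Eq.~\eqref{eq:crowd} and $\tr\C\to r$.

Next let $\bar p$ be the rotational average of $p$, and put $\delta=p-\bar p$. Let $\bar\En$ be the energy with the interaction replaced by its mean $k(|\w-\w'|^2)$. From $\En(p)\le\En(\bar p)$ we get $\bar\En(p)-\bar\En(\bar p)\le O_P(\eps)$. The potential generated by $\bar p$ is radial, so Eq.~\eqref{eq:psi} shows that this difference equals
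\begin{align*}
&\frac12\int\frac{\varpi\,d\theta}{\theta^2}\iint e^{-\theta^2|\w-\w'|^2/2}\,d\delta\,d\delta\\
&\quad\ge\frac14\int\theta^2\,\Bigl\|\int\w\w\T e^{-\theta^2|\w|^2/2}\,d\delta\Bigr\|_F^2\,\varpi\,d\theta.
\end{align*}
For the inequality, expand $e^{\theta^2\w\cdot\w'}$ in positive semidefinite terms and keep the quadratic one. Hence for some $\theta\in[1,2]$, the traceless part of
\[
\C_\theta=\int\w\w\T e^{-\theta^2(|\w|^2-r)/2}\,dp
\]
has squared Frobenius norm $O_P(\eps)$.

For symmetric $B$ with $\|B\|_F=1$ we have $\int(\w\T B\w)^2dp\le R^2\|\C\|$. Cauchy--Schwarz and Eqs.~\eqref{eq:radial} and~\eqref{eq:coarse} then give $\|\C_\theta-\C\|_F^2\le O_P(\eps+1/d)\|\C\|$. The traceless part $\C^\circ$ of $\C$ therefore satisfies
\[
\|\C^\circ\|_F^2\le O_P(\eps)+O_P(1/d)\,\|\C\|.
\]
Since $\|\C\|\le R^2$, the right side tends to zero, and so $\|\C\|\le\|\C^\circ\|_F+R^2/d\to0$. Inserting this back,
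\[
\frac1D=\frac1d+\frac{\|\C^\circ\|_F^2}{(\tr\C)^2}=\frac{1+o(1)}d+O_P(\eps).
\]
Thus $D\to\infty$. If $M/d^3\to\infty$, then $\eps d\to0$, so $D/d\to1$. In that case also $|\tr(\C^\circ\phi(A))|=O(\sqrt d)\,\|\C^\circ\|_F\to0$, which proves (c).
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Coordination without a visible split.} Since $\varpi>0$, convergence to $\nu_r$ in $\|\cdot\|_\psi$ implies weak convergence. By Eq.~\eqref{eq:crowd}, status is therefore asymptotically Gaussian in all but a vanishing fraction of contexts. The population nevertheless coordinates. The payoff above Nash in an encounter is $w_0\bar a^2$, with $w_0$ its maximum \cite{pt}, so its average converges to $W=w_0\E\bar a(\sqrt{2r}Z)^2$. For the probit policy,
\begin{equation}\label{eq:payoff}
W=\frac{2w_0}\pi\arcsin2\kappa,
\end{equation}
which tends to $w_0$ at high gain.

\paragraph{Monitoring.} The subcritical covariance of Ref.~\cite{pt} identifies the gain modes and their order. For the repertoires treated here, Theorem~\ref{thm} converts that reading into a forecast of where the role variance will go. In the probit case, Eqs.~\eqref{eq:probit} and~\eqref{eq:payoff} fix the whole profile from one measured number, the payoff. Two natural alarms can mislead, however. When $M\ll d^3$, the count of supercritical modes exceeds the participation ratio by a diverging factor. And a test for a leader--follower split within a typical context finds none, even at nearly perfect coordination.

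\paragraph{Scope.} Theorem~\ref{thm} holds along every sequence with $M/d\to\infty$. By a diagonal argument, Eq.~\eqref{eq:main} therefore holds to any prescribed accuracy at each sufficiently large fixed aspect ratio, once $d$ is large. We have not solved moderate aspect ratios or the crossover $M\asymp d^3$. Nor do we determine the rank of $\C$. The profile is positive throughout the spectrum, so every band of modes carries some variance, and $D/d\to0$ reflects the singularity at the edge. The results concern equilibria of a fixed repertoire. Finite identity noise, relaxation times and schema selection remain open.

\paragraph{The method in other populations.} Two features of the game drove the solution. Anti-coordination made the interaction a nonnegative crowding cost, which a population can avoid by spreading over orthogonal ground states. Symmetry between an agent and its partner then smoothed the response by as much as the agent's own status varies, and this produced the bound $\sqrt2$ in Lemma~\ref{lem:concave}. Both steps used only assumption (P), so they apply to other populations with a saturating repulsion of this kind along many random features.

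\appendix

\section{Uniform estimates}\label{app:uniform}

\paragraph{Nets.} By a volume argument, the orthonormal $K$-frames contain an $\eps$-net $\mathcal N_K$ for the distance $\max_i|\sigma^i-\tilde\sigma^i|$, with $|\mathcal N_K|\le(3/\eps)^{Kd}$.

\paragraph{Gradient of $X$.} Fix $\tau$ in a given ball and a unit vector $e$. Since $|f'(x)|\le\|f''\|_\infty|x|$, the variables $f'(G_m\cdot\tau)(G_m\cdot e)$ have bounded subexponential norm. Bernstein's inequality gives
\[
\Pr\bigl(|e\cdot\nabla X(\tau)|>y\bigr)\le2e^{-cdy^2}\qquad(0<y\le1/\eps).
\]
Take $y$ to be a large multiple of $L$. A union bound covers an $\eps$-net of $\tau$ and a $\frac12$-net of $e$, which together have $e^{O(dL^2)}$ points. When $\|G\|\le2\sqrt M$, we have $\|\nabla^2X\|=O(1/\eps)$ everywhere. Hence $|\nabla X|=O(L)$ on the whole ball with high probability.

\paragraph{Derivatives of $Y$.} Realize
\[
Y(\sigma)=\sum_j\sqrt{\xi_j/d}\;\langle\Gamma_j,\sigma^{\otimes j}\rangle
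\]
with independent standard Gaussian tensors $\Gamma_j$. The Sudakov--Fernique inequality bounds the expected injective norm of $\Gamma_j$ by $j\sqrt d$. Since $\xi_j=O(2^{-j})$,
\begin{equation}\label{eq:Yder}
\E\sup_{|\sigma|\le1}\|\nabla^iY(\sigma)\|=O(1),\qquad i=1,2,3.
\end{equation}
Gaussian concentration also gives $\operatorname{Var}\mathsf m_K(B,Y)\le\xi(1)/d$.

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
The map $\Psi(x)=(e^{i\theta x}-1)/\theta$ is $1$-Lipschitz from $\mathbb R$ to $L^2(\varpi)$. By Eq.~\eqref{eq:norm},
\[
\Rc(p^K)=\frac1M\sum_m\Bigl\|\frac1K\sum_i\Psi(\sqrt r\,G_m\cdot\sigma^i)-\E\Psi(\sqrt rZ)\Bigr\|^2.
\]
For a fixed frame, the $MK$ variables $G_m\cdot\sigma^i$ are independent standard Gaussians. Thus $\E\Rc\le r/K$. Moreover $\sqrt\Rc$ is a $\sqrt{r/MK}$-Lipschitz function of these variables, so
\[
\Pr\bigl(\sqrt\Rc>\sqrt{r/K}+y\bigr)\le e^{-MKy^2/2r}.
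\]
With $y$ a large multiple of $\eps L$, a union bound covers $\mathcal N_K$. Moving a frame to its nearest net point changes $\sqrt\Rc$ by at most $\sqrt{r/M}\,\|G\|\,\eps=O(\eps)$.
\end{proof}

\section{Gaussian replacement}\label{app:lind}

\begin{proof}[Proof of Lemma~\ref{lem:lind}]
By Appendix~\ref{app:uniform}, restricting the maximum to $\mathcal N_K$ changes $\mathsf m_K(B,X)$ by $O(\eps L)$ with high probability, and changes $\E\,\mathsf m_K(B,Y)$ by $O(\eps)$. The gradient in $G$ of the restricted maximum has norm at most $\|f''\|_\infty\|G\|/\sqrt{Md}$. By the Gaussian Poincar\'e inequality its variance is $O(1/d)$. It remains to compare the expectations of the two restricted maxima.

Put $J=\eps^{-1/12}$. Replace each maximum by the soft maximum $(JKd)^{-1}\ln\sum_{\mathcal N_K}e^{JKd(\cdot)}$, at a cost of at most $\ln(3/\eps)/J\to0$. For $X$, the random part of the exponent is $\sum_m\chi_m$, where
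\[
\chi_m=J\eps\sum_{i=1}^Kf(G_m\cdot\sigma^i).
\]
For $Y$ it is a sum of $M$ independent Gaussian fields with the same mean and covariance as $\chi_m$. At a fixed frame, either kind of term is a sum of $K$ independent centered subexponential variables. Its subexponential norm is $O(J\eps\sqrt K)=o(1)$.

Exchange the terms one at a time. Each step compares two values of $\E\ln\langle e^\chi\rangle$, where the Gibbs average $\langle\cdot\rangle$ is independent of $\chi$. Expand $a\mapsto\ln\langle e^{a\chi}\rangle$ about $a=0$. The expectations of the first two Taylor terms depend only on the mean and covariance of $\chi$, so they cancel. For $a\in[0,1]$, the third derivative is a third central moment under a tilted average, and is bounded by $8\langle|\chi|^3e^{|\chi|}\rangle\langle e^{|\chi|}\rangle$. By Cauchy--Schwarz and Jensen, this has expectation $O((J\eps\sqrt K)^3)$. The total error is of order
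\[
\frac{M(J\eps\sqrt K)^3}{JKd}=J^2\eps\sqrt K\le\eps^{1/12}.\qedhere
\]
\end{proof}

\section{Ground-state bounds}\label{app:ground}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
By uniform approximation at fixed $\ell(0)$, it suffices to treat step functions. Let $\zeta=\zeta_j$ on $(s_{j-1},s_j]$, with $0=s_0<\dots<s_n=1$ and $0<\zeta_1<\dots<\zeta_n$. Let $y_j\sim N(0,\delta_jI_d)$, where $\delta_j=\xi'(s_j)-\xi'(s_{j-1})$. Define
\begin{align*}
\Phi_n(y)&=\max_{|\sigma|=1}\bigl[\tfrac d2\,\sigma\T B\sigma+\sqrt d\,y\cdot\sigma\bigr],\\
\Phi_{j-1}(y)&=\zeta_j^{-1}\ln\E\,e^{\zeta_j\Phi_j(y+y_j)}.
\end{align*}
Guerra's bound \cite{guerra,ass} at zero temperature states that
\begin{equation}\label{eq:guerra}
\E\,\mathsf m_1(B,Y)\le\frac{\Phi_0(0)}d-\frac12\int_0^1s\,\zeta(s)\,t(s)\,ds.
\end{equation}

We recall why a deterministic term is allowed. For $J>\zeta_n$, take Ruelle cascade weights with parameters $\zeta_j/J$, indexed by leaves $\alpha$. Attach independent centered Gaussian fields $y_\alpha\in\mathbb R^d$ and $y'_\alpha\in\mathbb R$. For leaves that share their first $j$ levels, the covariances are $\xi'(s_j)I_d$ and $s_j\xi'(s_j)-\xi(s_j)$. The fields $d\,Y(\sigma)+\sqrt d\,y'_\alpha$ and $\sqrt d\,y_\alpha\cdot\sigma$ have equal variances. The first has the larger covariances, because $\xi$ is convex on $[-1,1]$. By Gaussian interpolation it has the smaller expected log-partition function at inverse temperature $J$, for any reference measure on the sphere. We use the uniform probability weighted by $e^{Jd\,\sigma\T B\sigma/2}$, and bound the spherical integral of the second field by its maximum. The cascade identity \cite[Thm.~2.9]{panchenko} evaluates the averages over $\alpha$ by the recursion displayed above. Dividing by $Jd$ and letting $J\to\infty$ gives Eq.~\eqref{eq:guerra}.

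A Lagrange multiplier gives
\[
\Phi_n(y)\le\tfrac d2\,\ell(1)+\tfrac12\,y\T(\ell(1)-B)^{-1}y.
\]
In an eigenbasis of $B$, apply the identity, valid for $a>\zeta\delta$,
\[
\frac1\zeta\ln\E\,e^{\zeta(y+\sqrt\delta Z)^2/2a}=\frac{y^2}{2(a-\zeta\delta)}+\frac1{2\zeta}\ln\frac a{a-\zeta\delta}.
\]
Since $\ell(s_j)-\zeta_j\delta_j=\ell(s_{j-1})>\lambda_{\max}(B)$, iteration yields
\[
\Phi_0(0)\le\frac d2\,\ell(1)+\frac12\int_0^1t\,\tr(\ell-B)^{-1}ds.
\]
Finally $\ell(1)-\int_0^1s\zeta t\,ds=\int_0^1\ell\,ds$, by parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We follow Subag \cite{subag}, keeping each new vector orthogonal to the earlier ones. Let $H(\sigma)=\frac12\sigma\T A\sigma+Y(\sigma)$ on the unit ball, and fix $\eta>0$.

At a fixed point with $|\sigma|^2=s$, the Hessian of $H$ restricted to $\sigma^\perp$ is distributed as the restriction of $A+\sqrt{t(s)}\,\Omega$. Here $\Omega$ is a Gaussian orthogonal matrix with off-diagonal variance $1/d$. The eigenvalue distribution of this sum converges to the free convolution of two semicircles \cite{pastur}, which is the semicircle with edge $2\sqrt{1+t(s)}=2/z(s)$. Its averages of a fixed Lipschitz function deviate from their means by a fixed amount with probability at most $e^{-cd^2}$ \cite{guionnet}. By interlacing, there is thus $\eta'>0$ such that $\nabla^2H(\sigma)$ has at least $\eta'd$ eigenvalues above $2/z(s)-\eta$, except with probability $e^{-cd^2}$. The constants are uniform in $s\in[0,1]$.

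Fix $Q\ge1$. By Eq.~\eqref{eq:Yder}, $\sup\|\nabla^3H\|\le Q$ with probability $1-O(1/Q)$. Take a union bound over a net of mesh $\eta/Q$, which has $e^{O(d)}$ points. With probability $1-O(1/Q)-o(1)$, the Hessian at \emph{every} point of the ball then has at least $\eta'd$ eigenvalues above $2/z(|\sigma|^2)-O(\eta)$.

On this event, suppose that $\sigma^1,\dots,\sigma^{i-1}$ have been built, with $i\le K$. Start at the origin and take $n$ steps of length $n^{-1/2}$. Choose each step in the leading eigenspace just described, orthogonal to the current position, the current gradient, and $\sigma^1,\dots,\sigma^{i-1}$. This is possible because $K+1<\eta'd$ for large $d$. After $j$ steps the squared norm is $j/n$. The endpoint $\sigma^i$ is therefore a unit vector orthogonal to its predecessors, and Taylor's theorem gives
\[
H(\sigma^i)\ge\frac1n\sum_{j=0}^{n-1}\frac1{z(j/n)}-O(\eta)-\frac Q{\sqrt n}.
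\]
Take $Q$ large, $\eta$ small, and then $n$ large. This shows $\mathsf m_K(A,Y)\ge E_*-o(1)$ in probability. Since its variance tends to zero, the same bound holds for its mean.
\end{proof}

\end{document}
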